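\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hub}{\mathrm{hub}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Robustness Without a Model: Online Regression and Reinforcement Learning with Huber Contamination over Arbitrary Function Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
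\maketitle

\begin{abstract}
Online least squares needs no statistical model: on every sequence of examples it competes with the best function in a given class. Robust online regression has so far needed one. Chen, Koehler, Moitra and Yau tolerate adversarial corruption of a random $\eta$ fraction of the labels, provided the clean labels follow a linear model up to stochastic noise and a known uniform error. \emph{Can we be robust when the clean labels are arbitrary too, and for any function class?}

We show that we can, and we determine the exact price. For every $\eta<1/2$, the clean square loss can be brought within a factor $\frac{1-\eta}{1-2\eta}+\epsilon$ of the best in the class, up to an ordinary regret term. No smaller constant is possible. The algorithm is a black-box reduction to two non-robust least-squares learners, one for the class and one for its squares. For linear functions it takes $O(d^2)$ time per round and its regret term grows like $d\log T$. We prove that the second learner is necessary for regression, yet unnecessary for making decisions. With a single learner we obtain algorithms for contextual bandits and model-based reinforcement learning whose long-run average regret does not depend on the range of the losses, together with a matching lower bound for this type of access.
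\end{abstract}

\section{Introduction}

\subsection{Background}

A central achievement of online learning is that least squares works without probabilistic assumptions. The forecaster of Vovk \cite{Vov01} and Azoury and Warmuth \cite{AW01} predicts almost as well as the best linear function on every bounded sequence, and the same is possible for any class of bounded sequential complexity \cite{RST15}. Learners of this kind now serve as the basic subroutine for contextual bandits and reinforcement learning with function approximation \cite{FR20,LCCM23}.

They are, however, fragile. Suppose each label is replaced by an adversary with probability $\eta$, as in Huber's contamination model \cite{Hub64}. If predictions range over $[-R,R]$, least squares can be dragged a distance of order $\eta R$ from the truth, even when the clean data are fit perfectly. Algorithmic robust statistics offers remedies \cite{DKK19,LRV16,KKM18,BP21}, most of which require well-spread, independent covariates.

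Chen, Koehler, Moitra and Yau \cite{CKMY21} removed that requirement. They allow adversarial covariates and obtain a long-run error governed by the noise level $\sigma$ rather than by $R$. Two substantial assumptions remain in their online results. The class must be linear, because the algorithm solves a semidefinite program over the covariates. The clean labels must also follow a function in the class, up to noise of known scale and a known uniform misspecification. Non-robust online learning needs neither assumption, which raises the question:

\begin{quote}
\emph{What does Huber contamination cost when the covariates, the clean labels and the function class are all arbitrary?}
\end{quote}

The authors of \cite{CKMY21} present their work as a step toward reinforcement learning, where the range of the losses is often far larger than the uncertainty in them. So we also ask:

\begin{quote}
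\emph{Can a learner with general function approximation act well under contaminated feedback, at a long-run cost that does not depend on $R$?}
\end{quote}

We answer the first question exactly and the second in the affirmative.

\subsection{Our Results}

Let $\F$ be a class of functions with values in $[-R,R]$, and let $\F^2=\{f^2/R: f\in\F\}$. We access a class through an ordinary online least-squares learner, or \emph{regression oracle}, whose regret on labels in $[-B,B]$ is at most $B^2\Reg$. The following standard bounds hold for $\F$ and $\F^2$ alike (see Section~\ref{sec:models}).
\begin{center}
\begin{tabular}{ll}
Class & $\Reg$\\\hline
Finite & $O(\log|\F|)$\\
Linear functions on $\R^d$ & $O(d\log T)$\\
Ball in a reproducing kernel Hilbert space & $O(\sqrt T)$\\
$\ell_1$ ball in $\R^d$ & $O(\sqrt{T\log d})$\\
Finite sequential fat-shattering dimension at every scale & $o(T)$
\end{tabular}
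\end{center}

\paragraph{Online regression without a model.}
In our main result the adversary chooses both the covariates $x_t$ and the clean labels $y_t$, adaptively. The labels need not be bounded. The only randomness is the coin that decides whether a round is corrupted.

\begin{theorem}[Informal version of Theorem~\ref{thm:main} and Proposition~\ref{prop:ratio}]\label{thm:intro-main}
For every $\eta<1/2$ and $\epsilon>0$ there is an algorithm that makes one call per round to each of the oracles for $\F$ and $\F^2$, and satisfies with probability $1-\delta$
\[
\sum_{t=1}^T(\hat y_t-y_t)^2\le\Big(\frac{1-\eta}{1-2\eta}+\epsilon\Big)\inf_{f\in\F}\sum_{t=1}^T(f(x_t)-y_t)^2+O_{\eta,\epsilon}\big(R^2(\Reg+\log(1/\delta))\big).
\]
No algorithm achieves a factor below $\frac{1-\eta}{1-2\eta}$ with an additive term $o(T)$, even when $\F$ consists of two constants.
\end{theorem}

So no learnable class pays a larger factor than the problem of estimating a single number. For linear functions the algorithm runs in time $O(d^2)$ per round with $\Reg=O(d\log T)$, just like the non-robust forecaster (Section~\ref{sec:linear}). To our knowledge, no online guarantee of this form was known for linear functions with any constant factor.

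\paragraph{Stochastic noise.}
If the labels do follow a model, the same reduction with a different update gives sharper rates.

\begin{theorem}[Informal version of Theorem~\ref{thm:stoch}]\label{thm:intro-stoch}
Let $\eta\le0.499$ and $y_t=f^*(x_t)+\xi_t$, where $f^*\in\F$, $\xi_t\sim N(0,\sigma^2)$ and $\sigma\le R$. With oracles for $\F$ and $\F^2$ one can achieve
\[
\E\sum_{t=1}^T(\hat y_t-f^*(x_t))^2\lesssim\eta^2\sigma^2T+R^2\Reg .
\]
\end{theorem}

The first term is optimal \cite{CKMY21}. The formal statement also covers subgaussian and heavy-tailed noise. In the linear case it replaces the lower-order term $T^{5/6}$ of \cite{CKMY21} by $d\log T$, and in the kernel case it replaces their $T^{9/10}$ by $\sqrt T$.

\paragraph{An impossibility result: one oracle is not enough.}
It is shown in \cite{CKMY21} that minimizing a single convex loss incurs error $\Omega(\eta^3\sigma R)$. We show that any adaptive sequence of convex problems over $\F$ fails as well, unless it is exponentially long, and we find the right power of $\eta$.

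\begin{theorem}[Informal version of Theorem~\ref{thm:lb} and Lemma~\ref{lem:one}]
In the setting of Theorem~\ref{thm:intro-stoch}, consider learners that access $\F$ only through $e^{o(T)}$ calls to a regression oracle or to an exact convex minimization oracle. Their optimal long-run squared error per round is $\Theta(\eta^2\sigma R)$.
\end{theorem}

\paragraph{Contextual bandits and reinforcement learning.}
The usual route to contextual bandits goes through the square loss, so one might expect the range $R$ to be unavoidable there too. It is not. We work with episodic MDPs of horizon $H$ whose losses and dynamics depend on an adversarial context, and whose observed losses are contaminated.

\begin{theorem}[Informal version of Theorems~\ref{thm:rl} and~\ref{thm:lb}]
Let $\eta\le0.499$ and let the noise be $N(0,\sigma^2)$ with $\sigma\le R$. For contextual bandits with $K$ actions, the oracle for $\F$ alone suffices for expected clean regret
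\[
O\Big((\eta\sqrt K+\eta^2K)\,\sigma T+R\sqrt{KT\cdot\Reg}\Big).
\]
The first term is optimal for this type of access whenever it is at most $RT$. For MDPs, given an online estimator of the dynamics whose models have coverability $C$, the linear term is $O((\eta\sqrt{CH}+\eta^2C)\sigma T)$. An oracle for $\F^2$ removes the terms containing $\eta^2$.
\end{theorem}

The second term is the rate of \cite{FR20} for uncontaminated bandits. The corresponding term in \cite{CKMY21} grows like $T^{11/12}$.

\paragraph{Scope.}
Our algorithms need an upper bound on $\eta$, and those for stochastic noise also need its scale. The oracles must accept labels in a range wider than that of the class, as all the learners in the table do. In the MDP result only the losses are contaminated; Remark~\ref{rem:transitions} explains why. The oracle lower bound concerns black-box access and does not constrain algorithms that inspect the class.

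\subsection{Roadmap}
Section~\ref{sec:overview} explains the main ideas and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:prelim} contains the models and three basic lemmas. We prove the main theorem in Section~\ref{sec:main}, treat stochastic noise in Section~\ref{sec:stoch}, and turn to bandits and MDPs in Section~\ref{sec:rl}. The lower bounds are in Section~\ref{sec:lb}.

\section{Technical Overview}\label{sec:overview}

\subsection{Regression as Betting}
We never show the oracle the observed label. If it predicts $m_t$, we report $m_t$ shifted in a direction $\alpha_t$ of our choice. Its regret bound then says that $\sum_t\alpha_tz_t$ is small for every $f\in\F$, where $z_t=f(x_t)-m_t$. Think of $\alpha_tz_t$ as a bet placed on behalf of $f$; the oracle ensures that no $f$ gets rich. To bound a cumulative loss, it is enough to design a bet whose expected payoff exceeds that loss in every round.

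The natural robust choice of $\alpha_t$ is the clipped residual. Its expected payoff is about $\min(z^2/\sigma,|z|)-\eta|z|$. This grows only linearly in $|z|$, and it is slightly negative when $|z|$ is of order $\eta\sigma$. Many tiny errors can therefore pay for one error of size $R$.

\paragraph{A bet that corruptions cannot hurt.}
The oracle for $\F^2$ gives us a prediction $v_t$ of our own squared error $z_t^2$. We may now bet $\alpha_tz_t+\beta_t(z_t^2-v_t)$. For a scaled residual $r$, consider
\[
S=\frac{(v+rz)^2}{v+r^2}=v+z^2-\frac{v}{v+r^2}(z-r)^2 .
\]
Expanding shows that $S-v$ is a legal bet. The first expression shows that $S\ge0$ whatever the adversary reports. The second shows that $S\ge v+2rz-r^2$. We take the bet $S-v-\eta(z^2-v)$, and let $r$ be $\frac\eta{1-\eta}$ times the observed residual. If $e$ is the clean residual, the expected payoff is at least
\[
\eta\Big[\frac{1-2\eta}{1-\eta}\,e^2-(e-z)^2\Big].
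\]
Here $e^2$ is our loss and $(e-z)^2$ is the loss of $f$. This gives Theorem~\ref{thm:intro-main}, once we leave a little room for the error terms. The argument works up to $\eta=1/2$ without semidefinite programming.

\subsection{Acting with One Oracle}
With one oracle we control only an $\ell_1$-like error, at a cost of $\eta^2\sigma$ per training example. A bandit algorithm plays some actions far more often than others. The cost accumulated on the common actions can then hide large errors on the rare ones. Our fix is to discard data. We cap the rate at which any action enters the training set, so the total cost scales with the number of actions rather than with their play counts. In an MDP, we cap each state-action pair relative to how easily it can be reached.

\subsection{Lower Bound for Convex Oracles}
We let $f^*$ take random values that are usually $\pm\eta\sigma/2$ and occasionally $\pm R$. The adversary can arrange that $f^*(x)$ has mean zero given the observed label, although the label is informative about $f^*(x)^2$. We then hide $f^*$ next to a small ball of decoy functions. Any direction the learner can compute is better aligned with a decoy than with $f^*$, so no convex query reveals $f^*$.

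\section{Related Work}\label{sec:related}

\paragraph{Regression with contaminated responses.}
The closest work is \cite{CKMY21}, from which we take the contamination model and the goal of avoiding dependence on $R$. Their offline theorem tolerates mean-square misspecification, and for $\eta$ bounded away from $1/3$ it can be read as a linear, fixed-design precursor of Theorem~\ref{thm:intro-main} with factor $1+O(\eta)$. Our oracle for $\F^2$ plays the role of their spectral constraint. Other work obtains sharp rates under conditions on the design \cite{Chi20,PF20,DGK26}, or studies minimax rates for nonparametric classes under distributional assumptions \cite{LN26}. The quantity $\eta/(1-2\eta)$ is familiar from mean estimation near the breakdown point \cite{CSS25}.

\paragraph{Robust online learning and decision making.}
Online learning has been studied with random label flips \cite{RM19} and with a bounded number of outlying rounds \cite{ESKK21}. Much of the literature on corrupted bandits and MDPs charges for the total magnitude of the corruptions \cite{LMP18,YXGZ23,TF26}, which here can be of order $\eta RT$. Treating contamination as misspecification \cite{FR20,FGMZ20} likewise costs at least $\eta R$ per round. Huber-contaminated bandits appear in \cite{KPK19}, and \cite{CR25} studies the statistical complexity of general decision making under contamination. Amortila, Cao and Krishnamurthy \cite{ACK24} show that the amplification of misspecification under distribution shift is statistically avoidable, and raise the question of computational cost. Theorem~\ref{thm:lb} shows that under contamination, amplification by the number of actions cannot be avoided with convex oracles.

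\paragraph{Techniques.}
The betting viewpoint comes from defensive forecasting \cite{VTS05}. The weight $v/(v+r^2)$ is the classical one for Student-$t$ regression \cite{LLT89}, and $S$ is a normalized square of the degree-one Christoffel--Darboux kernel. We use a clipping device from \cite{CO18}, the derivation of tail bounds from regret bounds in \cite{RS17}, and Gaussian exponential weights \cite{HEK18}. Our exploration rule is the log-barrier of \cite{FGMZ20,LCCM23}, weighted by reachability in the spirit of \cite{XFB23,AFK24}. The lower bound combines a resisting oracle \cite{NY83}, a tail bound from \cite{MS90}, and moment matching of the kind used for Massart noise \cite{DK22}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Formal Description of Models}\label{sec:models}
Throughout, $T\ge2$ and $\F\subseteq[-R,R]^{\X}$. The notation $O(\cdot)$ and $\lesssim$ hides absolute constants.

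\begin{definition}[Regression oracle]
A regression oracle for $\F$ with regret $\Reg\ge1$ is a deterministic online algorithm with the following property. Given $B\ge R$ and any sequence of at most $T$ pairs $(x_t,u_t)$ with $|u_t|\le B$, it predicts $p_t$ before seeing $u_t$, and
\[
\sum_t(p_t-u_t)^2-\inf_{f\in\F}\sum_t(f(x_t)-u_t)^2\le B^2\Reg .
\]
Its current prediction may be evaluated at any point without updating it. When oracles for both $\F$ and $\F^2$ are used, $\Reg$ is a common bound.
\end{definition}

The bounds for $\F$ in our table come from exponential weights over the class or a $1/T$-net of it, online gradient descent, exponentiated gradient \cite{CBL06,Zin03}, and \cite{RST15}. They transfer to $\F^2$ for two reasons. Squaring is Lipschitz, so it preserves covering numbers up to a change of scale. Also $\ip{w,x}^2=\ip{w\otimes w,x\otimes x}$, and the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms are multiplicative under tensor products.

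\begin{definition}[Huber-contaminated online regression]\label{def:reg}
In each round $t\in[T]$:
\begin{enumerate}
\item Nature chooses $x_t\in\X$, and the learner predicts $\hat y_t$.
\item Nature chooses a clean label $y_t\in\R$.
\item An independent coin $c_t\sim\mathrm{Ber}(\eta)$ is flipped. The learner sees only $\tilde y_t$, which equals $y_t$ if $c_t=0$ and is chosen by Nature if $c_t=1$.
\end{enumerate}
Each of Nature's choices may depend on everything before it. The clean losses are $\hat L=\sum_t(\hat y_t-y_t)^2$ and $L(f)=\sum_t(f(x_t)-y_t)^2$, and we write $L^*=\inf_{f\in\F}L(f)$.
\end{definition}

Nature may decline to corrupt, so $\eta$ need only be an upper bound on the true rate. The next assumption is used only in Sections~\ref{sec:stoch} and~\ref{sec:rl}. Write $\rho=1-2\eta$, and for a scale $\tau\in(0,R]$ let
\[
\psi(u)=\max(-1,\min(1,u/\tau)),\qquad\hub(z)=\min(z^2/\tau,|z|).
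\]

\begin{assumption}[Stochastic noise]\label{as:noise}
For a fixed $f^*\in\F$ we have $y_t=f^*(x_t)+\xi_t$. Given everything before it, $\xi_t$ satisfies $\Pr[|\xi_t|>\tau/2]\le\rho/8$ and $|\E\psi(\xi_t)|\le\zeta\le1$. We write $\nu=\eta+\zeta$.
\end{assumption}

Mean-zero noise has $|\E\psi(\xi)|\le\E(|\xi|-\tau)_+/\tau$. So for $0<\eta\le0.499$ we may take the following values, enlarging $R$ to $\tau$ if necessary.
\begin{itemize}
\item Symmetric noise of variance $\sigma^2$, such as Gaussian noise: $\tau=O(\sigma)$ and $\nu=\eta$.
\item Mean-zero $\sigma^2$-subgaussian noise: $\tau=O(\sigma\sqrt{\log(1/\eta)})$ and $\nu\le2\eta$.
\item Mean-zero noise with $\Pr[|\xi|>u]\le(\sigma/u)^q$ for some $q>1$: $\tau=O(\sigma\eta^{-1/q})$ and $\nu\le\frac{q}{q-1}\eta$.
\end{itemize}

\begin{definition}[Huber-contaminated contextual MDP]\label{def:mdp}
There is a finite state space $\mathcal S$ divided into $H$ layers, a fixed initial state, and a finite action set $\mathcal A$. We write $i$ for a state-action pair. In episode $t$, Nature adaptively chooses a context $x_t$ and the learner chooses a Markov policy $\pi_t$. A visit to $i$ produces a loss $f^*(x_t,i)+\xi$ satisfying Assumption~\ref{as:noise}, which is contaminated as in Definition~\ref{def:reg}. The learner then moves to, and observes, a state in the next layer drawn from $P^*(\cdot\mid x_t,i)$.

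Let $J_t(\pi)$ be the expected sum of $f^*(x_t,i)$ along a trajectory of $\pi$. The \emph{clean regret} is $\sum_t(J_t(\pi_t)-\min_\pi J_t(\pi))$. Contextual bandits are the case $H=1$, with $K=|\mathcal A|$.
\end{definition}

\subsection{Technical Preliminaries}
By rescaling, we take $R=1$ in all lemmas, algorithms and proofs, and restore $R$ in the theorems.

\begin{lemma}\label{lem:hoeffding}
Let $X_t$ be martingale differences with $|X_t|\le a_t$, where $a_t$ is predictable. For any $\theta>0$, with probability $1-\delta$ we have $\sum_tX_t\le\theta\sum_ta_t^2+\log(1/\delta)/(2\theta)$.
\end{lemma}
\begin{proof}
By Hoeffding's lemma, $\exp(2\theta\sum X_t-2\theta^2\sum a_t^2)$ is a supermartingale. Apply Markov's inequality.
\end{proof}

The next lemma puts an oracle in the form we need. We call the result a \emph{tracker} with parameters $(G,\kappa)$.

\begin{lemma}\label{lem:tracker}
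Let $0<\kappa\le G$. Using one oracle call per round, one can predict $m_t\in[-1,1]$ on input $x_t$ and then receive an arbitrary $g_t\in[-G,G]$, so that for all $f\in\F$,
\begin{equation}\label{eq:tracker}
\sum_tg_t(f(x_t)-m_t)\le\kappa\sum_t(f(x_t)-m_t)^2+3G^2\Reg/\kappa .
\end{equation}
\end{lemma}
\begin{proof}
Run the oracle with $B=3G/(2\kappa)$, and let $m_t$ be its prediction $p_t$ clipped to $[-1,1]$. Write $z_t=f(x_t)-m_t$. If $g_t(p_t-m_t)\le0$, report $u_t=m_t+g_t/(2\kappa)$; then $|p_t-u_t|\ge|g_t|/(2\kappa)$. Otherwise report $u_t=m_t$; in this case $m_t=\mathrm{sign}(g_t)$, so $g_tz_t\le0$. In both cases $|u_t|\le B$ and
\[
(p_t-u_t)^2-(f(x_t)-u_t)^2\ge g_tz_t/\kappa-z_t^2 .
\]
Sum over $t$ and multiply by $\kappa$.
\end{proof}

The mere existence of an oracle also gives concentration uniformly over the class.

\begin{lemma}\label{lem:uniform}
Suppose $\F$ has a regression oracle and $0<\kappa\le G$. Let $x_t$ and $m_t\in[-1,1]$ be any predictable sequences, and let $g_t\in[-G,G]$ be martingale differences. With probability $1-\delta$, inequality \eqref{eq:tracker} holds for all $f\in\F$ with $\Reg+\log(1/\delta)$ in place of $\Reg$.
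\end{lemma}
\begin{proof}
Run the oracle with $B=3G/(2\kappa)$ on the labels $u_t=m_t+g_t/(2\kappa)$. Its predictions $p_t$ are predictable. Define
\[
\phi_t(a)=g_t(a-m_t)-\kappa(a-m_t)^2=\kappa[(m_t-u_t)^2-(a-u_t)^2].
\]
The regret bound gives $\sum_t\phi_t(f(x_t))\le\sum_t\phi_t(p_t)+3G^2\Reg/\kappa$ for all $f$. Lemma~\ref{lem:hoeffding} with $a_t=G|p_t-m_t|$ and $\theta=\kappa/G^2$ gives $\sum_t\phi_t(p_t)\le G^2\log(1/\delta)/(2\kappa)$.
\end{proof}

\section{Online Regression Without a Model}\label{sec:main}

\subsection{Setup and Main Result}

\begin{theorem}\label{thm:main}
Let $0\le\eta<1/2$ and $0<\epsilon<1-2\eta$, and suppose $\F$ and $\F^2$ have regression oracles. In the setting of Definition~\ref{def:reg}, the algorithm of Section~\ref{sec:alg} satisfies, with probability $1-\delta$,
\[
\hat L\le\frac{1-\eta}{1-2\eta-\epsilon}\left(L^*+O\Big(\frac{R^2(\Reg+\log(1/\delta))}{\epsilon(\eta+\epsilon)}\Big)\right).
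\]
\end{theorem}

Integrating over $\delta$ gives the same bound in expectation, without the term $\log(1/\delta)$.

\begin{remark}[Statistical consequences]
If the clean examples are i.i.d.\ from an arbitrary joint distribution, then by convexity the average of the $T$ predictors has expected risk at most $\E\hat L/T$. So the same factor holds for agnostic learning. If instead $y_t=f^*(x_t)+\xi_t$ with conditionally mean-zero noise, then $\E\hat L=\E\sum_t(\hat y_t-f^*(x_t))^2+V$ and $\E L^*\le V$, where $V=\E\sum_t\xi_t^2$. The estimation error is then at most $\frac{\eta+\epsilon}{1-2\eta-\epsilon}V$ plus the regret term. The variances may be unknown and may change in every round.
\end{remark}

\subsection{Tracking Two Moments}
A \emph{moment tracker} with parameters $0<\kappa\le G$ responds to $x_t$ with two numbers $m_t,q_t\in[-1,1]$, and then receives $\alpha_t,\beta_t\in[-G,G]$. We write
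\[
v_t=q_t-m_t^2\in[-2,1],\qquad z_t=f(x_t)-m_t\in[-2,2],
\]
leaving the dependence of $z_t$ on $f$ implicit. The tracker must guarantee, on every sequence and for all $f\in\F$,
\begin{equation}\label{eq:moment}
\sum_t\big[\alpha_tz_t+\beta_t(z_t^2-v_t)\big]\le\kappa\sum_t(z_t^2+|v_t|)+O(G^2\Reg/\kappa).
\end{equation}

\begin{lemma}\label{lem:moment}
Suppose $\F$ and $\F^2$ have regression oracles.
\begin{enumerate}
\item[(a)] There is a moment tracker that makes one call per round to each oracle.
\item[(b)] Let $x_t$ and $m_t,q_t\in[-1,1]$ be any predictable sequences, and let $\alpha_t,\beta_t\in[-G,G]$ be martingale differences. With probability $1-\delta$, inequality \eqref{eq:moment} holds for all $f\in\F$ with $\Reg+\log(1/\delta)$ in place of $\Reg$.
\end{enumerate}
\end{lemma}
\begin{proof}
Dropping the index $t$ and writing $f$ for $f(x_t)$, we have
\[
\alpha z+\beta(z^2-v)=(\alpha-2m\beta)(f-m)+\beta(f^2-q).
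\]
For (a), let $m_t$ and $q_t$ be the outputs of trackers for $\F$ and $\F^2$ with parameters $(3G,\kappa/9)$. Send them $\alpha_t-2m_t\beta_t$ and $\beta_t$ respectively. Since $f^2-q=(f+m)z-v$, we have $(f^2-q)^2\le8z^2+4|v|$. Adding the two instances of \eqref{eq:tracker} gives \eqref{eq:moment}. For (b), use Lemma~\ref{lem:uniform} twice in place of Lemma~\ref{lem:tracker}.
\end{proof}

\subsection{Algorithm Specification}\label{sec:alg}
Set $\lambda=\frac{\eta+\epsilon}{1-\eta}$ and $\bar\eta=\eta+\epsilon/2$. Run a moment tracker with parameters $(1,\epsilon/6)$. In round $t$:
\begin{enumerate}
\item Obtain $m_t$ and $v_t$ from the tracker, and predict $\hat y_t=m_t$.
\item Observe $\tilde y_t$ and set $r_t=\lambda(\tilde y_t-m_t)$.
\item Set $\omega_t=v_t/(v_t+r_t^2)$ if $v_t>0$, and $\omega_t=0$ otherwise.
\item Send $\alpha_t=2\omega_tr_t$ and $\beta_t=1-\omega_t-\bar\eta$ to the tracker.
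\end{enumerate}
These inputs are legal for every value of $\tilde y_t$. Indeed $|\beta_t|\le1$, and when $v_t>0$ the AM-GM inequality gives $|\alpha_t|\le\sqrt{v_t}\le1$.

\subsection{Analysis}
For a label $y$, let $r=\lambda(y-m_t)$, define $\omega$ from $r$ as in step 3, and put
\[
S_t(y)=v_t+2\omega rz_t+(1-\omega)(z_t^2-v_t).
\]
The summand on the left of \eqref{eq:moment} is then
\begin{equation}\label{eq:bet}
b_t=S_t(\tilde y_t)-(1-\bar\eta)v_t-\bar\eta z_t^2 .
\end{equation}

\begin{lemma}\label{lem:key}
For every $y\in\R$ and $f\in\F$ we have $S_t(y)\ge0$ and
\[
(1-\eta)S_t(y)-(1-\bar\eta)v_t-\bar\eta z_t^2\ \ge\ \frac\epsilon2(z_t^2+|v_t|)+(\eta+\epsilon)\big[(1-\lambda)(y-m_t)^2-(y-f(x_t))^2\big].
\]
\end{lemma}
\begin{proof}
Drop the index $t$. If $v>0$, then $\omega r^2=(1-\omega)v$, and so
\[
S(y)=v+z^2-\omega(z-r)^2=\frac{(v+rz)^2}{v+r^2}.
\]
If $v\le0$, then $S(y)=z^2$. In both cases $S(y)\ge0$ and
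\[
S(y)\ge v_++z^2-(z-r)^2=v_++2rz-r^2,
\]
where $v_+=\max(v,0)$. The left side of the claimed inequality is therefore at least
\[
\big[(1-\eta)v_+-(1-\bar\eta)v\big]+\big[(1-\eta)(2rz-r^2)-\bar\eta z^2\big].
\]
The first bracket equals $\epsilon v/2$ if $v>0$ and $(1-\bar\eta)|v|$ otherwise, so it is at least $\epsilon|v|/2$. For the second, write $e=y-m$, so that $r=\lambda e$. Since $(1-\eta)\lambda=\eta+\epsilon$, the bracket equals
\[
(\eta+\epsilon)(2ez-\lambda e^2-z^2)+\frac\epsilon2z^2=(\eta+\epsilon)\big[(1-\lambda)e^2-(e-z)^2\big]+\frac\epsilon2z^2 .
\]
Finally, $e-z=y-f(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Lambda=\Reg+\log(1/\delta)$ and $Z=\sum_t(z_t^2+|v_t|)$. Since $S_t\ge0$,
\[
S_t(\tilde y_t)\ge(1-c_t)S_t(y_t)=(1-\eta)S_t(y_t)-(c_t-\eta)S_t(y_t).
\]
Insert this in \eqref{eq:bet}, apply Lemma~\ref{lem:key} with $y=y_t$, and sum over $t$. For every $f\in\F$ we get
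\begin{equation}\label{eq:sum}
\frac\epsilon2Z+(\eta+\epsilon)\big[(1-\lambda)\hat L-L(f)\big]\le\sum_tb_t+\sum_t(c_t-\eta)(S_t(y_t)-v_t)+\sum_t(c_t-\eta)v_t .
\end{equation}
We claim that with probability $1-\delta$, for all $f$ simultaneously, each of the three sums is at most $\epsilon Z/6+O(\Lambda/\epsilon)$.

For the first sum this is \eqref{eq:moment}. For the others, condition in round $t$ on everything before the coin $c_t$, including the clean label $y_t$. The second sum has the form $\sum_t[\alpha_t'z_t+\beta_t'(z_t^2-v_t)]$ with
\[
\alpha_t'=2(c_t-\eta)\omega r,\qquad\beta_t'=(c_t-\eta)(1-\omega),
\]
where $r$ and $\omega$ are computed from $y_t$. These are martingale differences in $[-1,1]$, so Lemma~\ref{lem:moment}(b) applies with $\kappa=\epsilon/6$. For the third sum, use Lemma~\ref{lem:hoeffding} with $a_t=|v_t|$ and $\theta=\epsilon/12$, together with $v_t^2\le2|v_t|$. This proves the claim.

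The terms in $Z$ now cancel in \eqref{eq:sum}, leaving $(1-\lambda)\hat L\le L(f)+O(\Lambda/(\epsilon(\eta+\epsilon)))$ for all $f$. The theorem follows because $1-\lambda=\frac{1-2\eta-\epsilon}{1-\eta}$.
\end{proof}

\subsection{Linear Functions in Quadratic Time}\label{sec:linear}
For linear functions, one could learn $\F^2$ by least squares in dimension $d^2$. It is better to track both moments with a single Gaussian.

\begin{lemma}\label{lem:linear}
Let $\F=\{x\mapsto\ip{w,x}:\|w\|\le1\}$ on the unit ball of $\R^d$. There is a moment tracker that uses $O(d^2)$ arithmetic operations per round and satisfies \eqref{eq:moment} with $\Reg=O(d\log T)$.
\end{lemma}
\begin{proof}
Let $\gamma=\kappa/(4G^2)$. We maintain a Gaussian law $N_t$ for a vector $W\in\R^d$, starting from $N_1=N(0,I)$. In round $t$, write $U=\ip{W,x_t}$ and proceed as follows.
\begin{enumerate}
\item If $\E_{N_t}U^2\le1$, set $N_t'=N_t$. Otherwise let $N_t'\propto e^{-\theta U^2}N_t$, with $\theta>0$ chosen so that $\E_{N_t'}U^2=1$.
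\item Output $m_t=\E_{N_t'}U$ and $q_t=\E_{N_t'}U^2$. Thus $v_t\in[0,1]$ is the variance of $U$.
\item Set $N_{t+1}\propto e^{\gamma b_t(W)}N_t'$, where $b_t(W)=\alpha_t(U-m_t)+\beta_t((U-m_t)^2-v_t)$.
\end{enumerate}
The tilt in step 1 divides both the mean and the variance of $U$ by $1+2\theta\,\mathrm{Var}_{N_t}(U)$, so $\theta$ is found by solving a quadratic equation. In step 3, the number $a=2\gamma\beta_tv_t$ satisfies $|a|\le1/2$, so $N_{t+1}$ is again Gaussian. Both steps are rank-one updates of the covariance.

Fix $\|w\|\le1$ and let $N^*=N((1-1/T)w,I/T)$. Then $\E_{N^*}U^2\le1$ in every round, and $\KL(N^*\|N_1)\le(1+d\log T)/2$. Step 1 does not increase the divergence from $N^*$. Indeed, when it tilts, Jensen's inequality gives
\[
\KL(N^*\|N_t')-\KL(N^*\|N_t)=\theta\,\E_{N^*}U^2-\log\E_{N_t'}e^{\theta U^2}\le\theta-\theta=0 .
\]
Step 3 changes the divergence by $\log\E_{N_t'}e^{\gamma b_t}-\gamma\E_{N^*}b_t$. Using $-\log(1-a)-a\le a^2$ for $|a|\le1/2$,
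\[
\log\E_{N_t'}e^{\gamma b_t}=\frac{-\log(1-a)-a}{2}+\frac{\gamma^2\alpha_t^2v_t}{2(1-a)}\le3\gamma^2G^2v_t .
\]
The divergence is nonnegative, so summing gives $\sum_t\E_{N^*}b_t\le\kappa\sum_tv_t+2G^2(1+d\log T)/\kappa$. Finally, the first two moments of $U$ under $N^*$ are within $O(1/T)$ of $\ip{w,x_t}$ and $\ip{w,x_t}^2$. Hence $|\E_{N^*}b_t-b_t(w)|=O(G/T)$, and \eqref{eq:moment} follows.
\end{proof}

Lemma~\ref{lem:moment}(b) needs the oracles only to exist, and exponential weights over a net has $\Reg=O(d\log T)$ for both $\F$ and $\F^2$. So for linear functions, Theorem~\ref{thm:main} holds with $\Reg=O(d\log T)$ and $O(d^2)$ operations per round. The same is true of Theorem~\ref{thm:stoch} below.

\section{Sharper Rates Under Stochastic Noise}\label{sec:stoch}

\begin{theorem}\label{thm:stoch}
Let $\eta<1/2$, suppose Assumption~\ref{as:noise} holds, and suppose $\F$ and $\F^2$ have regression oracles. There is an algorithm making one call per round to each oracle such that, with probability $1-\delta$,
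\[
\sum_t(\hat y_t-f^*(x_t))^2\lesssim\rho^{-4}\big(\nu^2\tau^2T+R^2(\Reg+\log(1/\delta))\big).
\]
\end{theorem}

For the three examples after Assumption~\ref{as:noise}, $\nu^2\tau^2$ is of order $\eta^2\sigma^2$, $\eta^2\sigma^2\log(1/\eta)$ and $(\frac q{q-1})^2\eta^{2-2/q}\sigma^2$ respectively.

In this section $z_t=f^*(x_t)-m_t$, and $\E_t$ denotes expectation given everything before $\xi_t$. Call a round \emph{good} if it is uncorrupted and $|\xi_t|\le\tau/2$. This has conditional probability at least $1-\eta-\rho/8=1/2+3\rho/8$. We begin with the payoff of the clipped residual.

\begin{lemma}\label{lem:score}
For any $m_t$ chosen before $\xi_t$, we have $\E_t[\psi(\tilde y_t-m_t)]\,z_t\ge\frac\rho{16}\hub(z_t)-4\nu^2\tau$.
\end{lemma}
\begin{proof}
By symmetry assume $z=z_t\ge0$. If $z\ge3\tau/2$, then $\psi(\tilde y_t-m_t)=1$ in a good round. Its expectation is therefore at least $3\rho/4$, which suffices.

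If $z<3\tau/2$, then $\psi(z+\xi)-\psi(\xi)$ is always nonnegative, and it is at least $\min(z/\tau,1/2)\ge z/(3\tau)$ when $|\xi|\le\tau/2$. Hence
\[
\E_t\psi(\tilde y_t-m_t)\ge(1-\eta)\Big(\frac78\cdot\frac z{3\tau}-\zeta\Big)-\eta\ge\frac z{8\tau}-\nu .
\]
Multiply by $z$ and use $\nu z\le z^2/(16\tau)+4\nu^2\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Run a moment tracker with parameters $(96/\rho,\rho/32)$ and predict $m_t$. If $v_t\le0$, send $(\alpha_t,\beta_t)=(0,1)$. Otherwise let $s_t=\tau+2\sqrt{v_t}\le3$ and send
\[
\alpha_t=\frac{32}\rho\,s_t\,\psi(\tilde y_t-m_t),\qquad\beta_t=\mathbf 1\{|\tilde y_t-m_t|>s_t\}-\frac12 .
\]
Let $b_t=\alpha_tz_t+\beta_t(z_t^2-v_t)$. We claim that
\begin{equation}\label{eq:drift}
\E_tb_t\ge\frac\rho8(z_t^2+|v_t|)-O(\nu^2\tau^2/\rho^3).
\end{equation}
This is immediate if $v_t\le0$, so suppose $v_t>0$ and drop the index. Lemma~\ref{lem:score} gives $\E[\alpha]z\ge2s\,\hub(z)-128\nu^2\tau s/\rho$. Note that $2s\,\hub(z)\ge z^2$ whenever $|z|\le2s$. For the other term there are three cases.
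\begin{enumerate}
\item If $|z|\le s/2$, then $\beta=-1/2$ in a good round. So $-1/2\le\E\beta\le-3\rho/8$, and $\E[\beta](z^2-v)\ge3\rho v/8-z^2/2$.
\item If $s/2<|z|\le2s$, then $z^2\ge v$, so $\E[\beta](z^2-v)\ge v/2-z^2/2$.
\item If $|z|>2s$, then $\beta=1/2$ in a good round, so $\E\beta\ge3\rho/8$. Also $v\le z^2/16$, so $\E[\beta](z^2-v)\ge\rho(z^2+v)/4$.
\end{enumerate}
In every case
\[
\E b\ge\frac\rho4(z^2+v)-\frac{128}\rho\nu^2\tau(\tau+2\sqrt v).
\]
By AM-GM, the term containing $\sqrt v$ has magnitude at most $\rho v/8+O(\nu^4\tau^2/\rho^3)$. Since $\nu\le2$, this proves \eqref{eq:drift}.

Next, $|b_t-\E_tb_t|$ is bounded by a predictable $a_t$ with $a_t^2=O((z_t^2+|v_t|)/\rho^2)$. By Lemma~\ref{lem:hoeffding}, with probability $1-\delta$,
\[
\sum_t(\E_tb_t-b_t)\le\frac\rho{32}\sum_t(z_t^2+|v_t|)+O(\log(1/\delta)/\rho^3).
\]
Combining this with \eqref{eq:moment} and \eqref{eq:drift} gives $\frac\rho{16}\sum_tz_t^2\lesssim\rho^{-3}(\nu^2\tau^2T+\Reg+\log(1/\delta))$.
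\end{proof}

\section{Contextual Bandits and Reinforcement Learning}\label{sec:rl}

\subsection{Setup and Main Result}
We work in the setting of Definition~\ref{def:mdp}. The dynamics are learned by any online estimator that, given $x_t$, outputs a kernel $\hat P_t$ with
\[
\E\sum_{t}\sum_{h<H}\KL\big(P^*(\cdot\mid x_t,i_{t,h})\,\|\,\hat P_t(\cdot\mid i_{t,h})\big)\le\Est,
\]
where $i_{t,h}$ is the pair visited in layer $h$. For a finite class $\mathcal P$ containing $P^*$, Bayesian averaging in each layer gives $\Est\le H\log|\mathcal P|$. For known dynamics, and for bandits, $\Est=0$.

Let $\bar\mu_i$ be the largest probability with which any policy visits $i$ under $\hat P_t$. We say that the estimates have \emph{coverability} $C$ if $\sum_i\bar\mu_i\le C$ in every episode. One can always take $C=|\mathcal S||\mathcal A|$, and for bandits $C=K$. If each $\hat P_t$ has rank $d$ in every layer, one can take $C=d|\mathcal A|H$ however many states there are (see \cite{XFB23,AFK24}).

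\begin{theorem}\label{thm:rl}
Let $0<\eta\le0.499$ and $\Lambda=H\Reg+H^3\Est$.
\begin{enumerate}
\item[(a)] Given a regression oracle for $\F$, there is an algorithm with expected clean regret
\[
O\Big((\nu\sqrt{CH}+\nu^2C)\,\tau T+R\sqrt{CT\Lambda}\Big).
\]
\item[(b)] Given also an oracle for $\F^2$, the same holds without the term $\nu^2C$.
\end{enumerate}
In each episode the algorithm makes $O(|\mathcal S||\mathcal A|)$ oracle evaluations and $O(H)$ updates, and solves one convex program in $|\mathcal S||\mathcal A|$ variables.
\end{theorem}

\subsection{Algorithm Specification}
The algorithm for (a) has parameters $\Gamma>0$ and $M\ge1$. It keeps one tracker per layer, with parameters $(1,\rho/64)$. In episode $t$:
\begin{enumerate}
\item For each pair $i$, let $m_i$ be the prediction of its layer's tracker at $(x_t,i)$. Compute $\bar\mu_i$ by dynamic programming, and let $I=\{i:\bar\mu_i>0\}$.
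\item Over the polytope of occupancy measures of $\hat P_t$, find the minimizer $\hat\mu$ of
\[
\ip{\mu,m}-\frac1\Gamma\sum_{i\in I}\bar\mu_i\log\mu_i .
\]
Play a Markov policy $\pi_t$ whose occupancy measure under $\hat P_t$ is $\hat\mu$.
\item For $i\in I$, put $p_i=\hat\mu_i/\bar\mu_i$ and $k_i=\min(1,M/(\Gamma p_i))$. Put $k_i=0$ for $i\notin I$.
\item On a visit to $i$, keep the observation $\tilde y$ with probability $k_i$, using an independent coin. If it is kept, send $\psi(\tilde y-m_i)$ to the tracker. Otherwise do not update the tracker.
\end{enumerate}
The polytope contains a point that is positive on all of $I$, so $p_i>0$ for $i\in I$.

\subsection{Analysis}
We first record what a single tracker achieves.

\begin{lemma}\label{lem:one}
Let $\eta\le0.499$ and suppose Assumption~\ref{as:noise} holds. Run a tracker with parameters $(1,\rho/64)$ and inputs $g_t=\psi(\tilde y_t-m_t)$ on a set $\mathcal T$ of rounds, where membership of $t$ in $\mathcal T$ is decided before $\xi_t$. Then, with $z_t=f^*(x_t)-m_t$,
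\[
\E\sum_{t\in\mathcal T}\hub(z_t)\lesssim\nu^2\tau\,\E|\mathcal T|+\Reg .
\]
In particular, keeping every round and restoring $R$ gives $\E\sum_tz_t^2\lesssim\nu^2\tau RT+R^2\Reg$.
\end{lemma}
\begin{proof}
Since $|z|\le2$ and $\tau\le1$, we have $z^2\le2\,\hub(z)$. So \eqref{eq:tracker} gives
\[
\sum_{t\in\mathcal T}g_tz_t\le\frac\rho{32}\sum_{t\in\mathcal T}\hub(z_t)+192\,\Reg/\rho .
\]
Take expectations and apply Lemma~\ref{lem:score}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rl}]
Fix an episode and condition on its start. Write
\[
z_i=f^*(x_t,i)-m_i,\qquad\Delta_i=\|P^*(\cdot\mid x_t,i)-\hat P_t(\cdot\mid i)\|_1,
\]
with $\Delta_i=0$ in the last layer. Let $\pi^*$ be an optimal policy for the episode, and let $\mu^*$ be its occupancy measure under $\hat P_t$. Sums involving $p_i$ range over $I$.

\paragraph{Regret in the estimated model.}
First-order optimality of $\hat\mu$ gives
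\[
\ip{\hat\mu-\mu^*,m}\le\sum_i\frac{\hat\mu_i-\mu^*_i}{\Gamma p_i}.
\]
Suppose a policy $\pi$ has occupancy measure $\mu'$ under $\hat P_t$. Its true value function is bounded by $H$. Telescoping that function along trajectories of $\hat P_t$ gives $|J_t(\pi)-\ip{\mu',m}|\le\sum_i\mu_i'(|z_i|+H\Delta_i)$. Hence
\begin{equation}\label{eq:episode}
J_t(\pi_t)-J_t(\pi^*)\le\sum_i\frac{\hat\mu_i-\mu^*_i}{\Gamma p_i}+\sum_i(\hat\mu_i+\mu_i^*)(|z_i|+H\Delta_i).
\end{equation}
We claim that for $i\in I$,
\[
|z_i|\le\frac1{2\Gamma p_i}+\frac\tau M+\Gamma p_ik_i\,\hub(z_i).
\]
If $k_i=1$, this follows from AM-GM and $z_i^2\le2\,\hub(z_i)$. Otherwise $\Gamma p_ik_i=M\ge1$, and $M\,\hub(z)\ge|z|$ whenever $|z|\ge\tau/M$.

By AM-GM we also have $H\Delta_i\le1/(2\Gamma p_i)+\Gamma p_iH^2\Delta_i^2/2$. Substitute both bounds into \eqref{eq:episode}. The terms $\mu_i^*/(\Gamma p_i)$ cancel. Moreover $\sum_i\hat\mu_i/p_i\le C$, and $(\hat\mu_i+\mu_i^*)p_i\le2\bar\mu_ip_i=2\hat\mu_i$. We obtain
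\begin{equation}\label{eq:episode2}
J_t(\pi_t)-J_t(\pi^*)\le\frac{2C}\Gamma+\frac{2H\tau}M+2\Gamma\sum_i\hat\mu_iD_i,\qquad D_i=k_i\,\hub(z_i)+\frac{H^2\Delta_i^2}2 .
\end{equation}

\paragraph{Passing to the true dynamics.}
Let $\mu$ be the true occupancy measure of $\pi_t$. Let $\KL_t$ be the divergence of its true trajectory law from its law under $\hat P_t$. By the chain rule, $\E\sum_t\KL_t\le\Est$.

Any two probability mass functions satisfy $P\le2Q+2(\sqrt P-\sqrt Q)^2$ pointwise, and $\sum(\sqrt P-\sqrt Q)^2$ is at most their KL divergence in either order. So if a function of the trajectory takes values in $[0,A]$, its mean under either law is at most twice its mean under the other, plus $2A\,\KL_t$. Apply this to the sums of $D_i$ and of $k_i$ along the trajectory, which are at most $4H^3$ and $H$. Using Pinsker's inequality for $\Delta_i^2$, and $\hat\mu_ik_i\le\bar\mu_iM/\Gamma$, we get
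\[
\sum_i\hat\mu_iD_i\le2\sum_i\mu_ik_i\,\hub(z_i)+10H^3\KL_t,\qquad\sum_i\mu_ik_i\le\frac{2CM}\Gamma+2H\,\KL_t .
\]

\paragraph{Combining.}
The pair $i$ is visited and kept with probability $\mu_ik_i$. Summing Lemma~\ref{lem:one} over the $H$ trackers therefore gives
\[
\E\sum_t\sum_i\mu_ik_i\,\hub(z_i)\lesssim\nu^2\tau\Big(\frac{CMT}\Gamma+H\Est\Big)+H\Reg .
\]
By \eqref{eq:episode2}, the expected clean regret is at most a constant times
\[
\frac{CT}\Gamma+\Gamma\Lambda+\Big(\frac HM+\nu^2CM\Big)\tau T .
\]
Taking $\Gamma=\sqrt{CT/\Lambda}$ and $M=\max(1,\nu^{-1}\sqrt{H/C})$ proves (a).

For (b), replace each tracker by the algorithm of Theorem~\ref{thm:stoch} and keep every observation. Using $|z_i|\le1/(2\Gamma p_i)+\Gamma p_iz_i^2/2$, we obtain \eqref{eq:episode2} without the term in $M$ and with $D_i=(z_i^2+H^2\Delta_i^2)/2$. The same change of measure, followed by Theorem~\ref{thm:stoch} in expectation, bounds the regret by $O(CT/\Gamma+\Gamma(H\nu^2\tau^2T+\Lambda))$. Optimizing $\Gamma$ completes the proof.
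\end{proof}

\section{Lower Bounds}\label{sec:lb}

\subsection{The Factor Is Optimal}

\begin{proposition}\label{prop:ratio}
Let $0<\eta\le1/2$ and $\lambda=\eta/(1-\eta)$, and let $\F$ consist of the two constants $\pm\lambda R$. For every learner there is a strategy for Nature, with labels in $[-R,R]$, such that $\E\hat L\ge\lambda R^2T$ and $\E L^*\le\frac{1-2\eta}{1-\eta}\lambda R^2T$.
\end{proposition}
\begin{proof}
Draw a uniform sign $s$. Let each clean label independently be $s$ with probability $\lambda$ and $0$ otherwise. Let every corrupted label be $-s$. The learner sees each of $\pm1$ with probability $\eta$ regardless of $s$, so $\hat y_t$ is independent of $y_t$. As $\E y_t=0$, we get $\E(\hat y_t-y_t)^2\ge\E y_t^2=\lambda$. For either value of $s$, the constant $s\lambda$ has expected loss $\lambda(1-\lambda)$ per round. Fix the value of $s$ that is worse for the learner.
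\end{proof}

\begin{remark}[Contaminated transitions]\label{rem:transitions}
Read the label in this example as a next state, with deterministic loss $R$, $0$ or $-R$, and add a second action with loss $0$. If the observed transition and the loss that follows it can be forged, the learner cannot tell which action is better. Its regret is then $\Omega(\eta RT)$ even though the losses are noiseless. So Theorem~\ref{thm:rl} cannot extend to such corruptions without further assumptions.
\end{remark}

\subsection{Lower Bound Against Convex Oracles}
A \emph{$Q$-query learner} has unlimited computation and knows the distribution from which the instance is drawn. Besides seeing the data, it accesses $\F$ through at most $Q$ queries of two kinds.
\begin{enumerate}
\item It may update any of several copies of a regression oracle for $\F$ with an example of its choice. Evaluating the predictions of a copy is free.
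\item It may submit any convex function $\Phi:\R^\X\to\R$ and receive an exact minimizer of $\Phi$ over $\F$.
\end{enumerate}
The second kind includes every convex $M$-estimator, with arbitrary weights and labels that may depend on earlier answers.

\begin{theorem}\label{thm:lb}
Let $0<\eta<1/2$, $0<\sigma\le R$, $K\ge2$ and $Q\ge1$. For each problem below there is a random instance with noise $N(0,\sigma^2)$ and a convex class $\F$, such that $\F$ and $\F^2$ both have regression oracles with $\Reg=O(\sqrt{T\log(QT)})$, and every $Q$-query learner satisfies the stated bound.
\begin{enumerate}
\item[(a)] In regression, $\E\sum_t(\hat y_t-f^*(x_t))^2\ge\eta^2\sigma RT/8-4R^2$.
\item[(b)] In contextual bandits with $K$ actions, the expected clean regret is at least
\[
\Omega\big(\min\{R,(\eta\sqrt K+\eta^2K)\sigma\}\big)\cdot T-2R .
\]
\end{enumerate}
\end{theorem}

In (a) we have $\E L^*\le\sigma^2T$, and $R/\sigma$ is arbitrary. So without the oracle for $\F^2$, no finite factor is possible in Theorem~\ref{thm:intro-main}. The first step of the proof is to make the observed label uninformative about the mean.

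\begin{lemma}\label{lem:mask}
Let $z$ have a uniform sign and an independent magnitude, equal to $a>0$ with probability $p\le1/2$ and to $\eta\sigma/2$ otherwise. Suppose that $pa\min(a/\sigma,1)\le\eta^2\sigma/8$. If the clean label is $z+N(0,\sigma^2)$, then Nature can choose the corruptions so that $\E[z\mid\tilde y]=0$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the density of $N(0,\sigma^2)$, and define the odd function $D(y)=\E[z\,\varphi(y-z)]$. The total variation distance between $N(u,\sigma^2)$ and $N(-u,\sigma^2)$ is at most $\min(|u|/\sigma,1)$. Hence
\[
\|D\|_1\le\E\big[|z|\min(|z|/\sigma,1)\big]\le(1-p)\frac{\eta^2\sigma}4+\frac{\eta^2\sigma}8\le(1-p)\frac{\eta^2\sigma}2\le\eta\,\E|z| .
\]
Write $D=D_+-D_-$ for its positive and negative parts, and let $c=2(1-\eta)/(\eta\,\E|z|)$. Then $c\|D\|_1/2\le1$, so
\[
\varphi_\pm=cD_\mp+(1-c\|D\|_1/2)\,\varphi
\]
are probability densities. Nature draws corrupted labels from $\varphi_{\mathrm{sign}(z)}$. The signed measure $\E[z\,\mathbf 1\{\tilde y\in\cdot\}]$ then has density $(1-\eta)D+\frac\eta2\E|z|\,(\varphi_+-\varphi_-)=0$.
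\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $x_t=t$. The domain $\X$ of the class is $[T]$ in (a) and $[T]\times[K]$ in (b). Draw the values of $f^*$ independently from the law in Lemma~\ref{lem:mask}, with parameters $a\le1$ and $p$ chosen below. Draw in advance, independently for each point of $\X$, the label that would be observed there. Given all these labels, the values of $f^*$ are independent, have mean zero, and lie in $[-1,1]$.

\paragraph{The class.}
Let $k=2\log(QT)$ and
\[
\mathcal B=\{h\in[-1,1]^\X:\|h\|_2\le\sqrt k\},\qquad\F=\mathrm{conv}(\mathcal B\cup\{f^*\}).
\]
Every member of $\F$ is a linear function of the features $(f^*(x),e_x)$ with weights of norm $O(\sqrt k)$, where $e_x$ is a standard basis vector. The same holds for $\F^2$ with the features $(f^*(x)^2,e_x)$. So online gradient descent \cite{Zin03} is a regression oracle with $\Reg=O(\sqrt{kT})$ for each class.

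Let $\mathsf s(g)=\max_{h\in\mathcal B}\ip{g,h}$, and call $g\in\R^\X$ \emph{revealing} if $\ip{g,f^*}>\mathsf s(g)$. If $g$ is not revealing, then $\ip{g,f}\le\mathsf s(g)$ for all $f\in\F$.

\paragraph{The oracles.}
Given a convex $\Phi$, choose a minimizer $h$ over $\mathcal B$, together with a vector $g\in-\partial\Phi(h)$ such that $\ip{g,h}=\mathsf s(g)$. Make this choice by a rule that depends only on $\Phi$. If $g$ is not revealing, then $\Phi(f)\ge\Phi(h)-\ip{g,f-h}\ge\Phi(h)$ for all $f\in\F$, and the oracle returns $h$. Otherwise it returns any minimizer over $\F$.

Each copy of the regression oracle runs projected gradient descent on $\mathcal B$, with iterates $h_j$ and gradients $\nabla_j$. After each update it tests the vector $g=-\sum_j\nabla_j$. If $g$ is not revealing, the regret so far against any $f\in\F$ is at most
\[
\sum_j\ip{\nabla_j,h_j}+\ip{g,f}\le\sum_j\ip{\nabla_j,h_j}+\mathsf s(g)=O(B\sqrt{kT}).
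\]
At the first revealing $g$, the copy switches to a fresh run of the oracle for $\F$ described above. The round of the switch costs at most $4B^2$. This is therefore a valid oracle on every sequence, with $\Reg=O(\sqrt{kT})$.

\paragraph{No query is revealing.}
Consider the \emph{ideal run}, in which the oracles behave as if no vector were ever revealing. It is determined by the observed labels and the learner's coins, so condition on these. The ideal run tests at most $Q$ vectors $g$.

The support function of an intersection of two convex bodies with a common interior point is the infimal convolution of their support functions. So each $g$ splits as $g'+g''$ with $\mathsf s(g)=\|g'\|_1+\sqrt k\|g''\|_2$. If $g$ is revealing, then $\ip{g'',f^*}>\sqrt k\|g''\|_2$. By Hoeffding's inequality this has probability at most $e^{-k/2}=1/(QT)$. Thus the real and ideal runs coincide except with probability $1/T$.

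We may clip predictions to $[-1,1]$. The total loss is then at most $4T$ in (a), and the regret is at most $2T$ in (b). So it suffices to analyze the ideal run, at an additive cost of $4$ or $2$ respectively.

\paragraph{The ideal run.}
For (a), take $a=1$ and $p=\eta^2\sigma/8$. Since $f^*(x_t)$ has mean zero given $\hat y_t$, we have $\E(\hat y_t-f^*(x_t))^2\ge\E f^*(x_t)^2\ge\eta^2\sigma/8$.

For (b), take $p=1/K$ and $a=\min\{1,\sigma\max(\sqrt u,u)\}$, where $u=\eta^2K/8$. These satisfy the hypothesis of Lemma~\ref{lem:mask}. Let $z_1,\dots,z_K$ be the mean losses of the actions in some round. The chosen action has expected loss $0=\E z_1$. So the expected regret in that round is
\[
\E\big[z_1-\min_jz_j\big]\ge a\Pr[z_1>0\text{ and }z_j=-a\text{ for some }j\ge2]=\frac a2\Big(1-\Big(1-\frac1{2K}\Big)^{K-1}\Big)\ge\frac a{10}.\qedhere
\]
\end{proof}

\end{document}
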